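# Minimax Risk Classifiers with Large Instance Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimax risk classifier (MRC) minimizes the largest error probability among distributions that agree with estimated feature expectations. Those distributions may place mass anywhere in a prescribed set of instances, so the classifier depends on regions where no data fall. This paper determines how large that set can be. For $D$ random Fourier features and expanding instance sets that meet about $e^{\alpha D}$ unit cubes, we obtain a sharp threshold $\alpha_c(S)$, given by a variational formula in the set $S$ that carries the data. Below the threshold, MRCs are consistent for every distribution on $S$. Above it, there are almost noiseless distributions on $S$ for which every MRC is almost as bad as guessing. On unbounded sets, the learning problem for $K$ labels has a solution that uses at most $2^K-2$ frequencies, however many are drawn. In particular, the published universal consistency theorem for MRCs fails for the Gaussian kernel on the real line. We also show that products of up to four features restore universal consistency for every characteristic kernel and every instance set, and that products of up to three do not.

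## 1 Introduction

Robust approaches to classification choose the rule with the smallest worst-case risk over an uncertainty set of distributions. Several methods for the 0-1 loss constrain feature expectations and keep the instances' marginal equal to the empirical one (Asif et al., 2015; Farnia and Tse, 2016). Minimax risk classifiers drop the constraint on the marginal (Mazuelas et al., 2020, 2023). Their uncertainty sets can then contain the underlying distribution, and the value optimized at learning bounds the error probability.

This change introduces an input that empirical risk minimization does not have, namely the set $\mathcal X$ of instances regarded as possible. The same sample can give different classifiers depending on whether $\mathcal X$ is a box around the data, a much larger box, or $\mathbb R^d$. Theorem 8 of Mazuelas et al. (2023) suggests that the choice is asymptotically irrelevant. It states that bounded random features of a characteristic kernel give strongly universally consistent MRCs on any Borel set $\mathcal X$. To our knowledge, the effect of the size of $\mathcal X$ on consistency has not been studied.

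The size of the domain is well understood for the approximation of a kernel by random Fourier features (Rahimi and Recht, 2007). For kernels with a spectral density, the approximation is not uniform over the whole space (Feuerverger and Mureika, 1977). With $D$ frequencies it is uniform over sets of diameter $e^{o(D)}$, and that growth rate is optimal (Csörgő and Totik, 1983; Sriperumbudur and Szabó, 2015). These results do not settle what happens to a classifier. As shown below, MRCs remain consistent for a range of exponential growth rates and then fail abruptly.

This paper characterizes the dependence of MRCs on the instance set. The main results are the following.

- On every unbounded set, MRCs with random Fourier features need at most $2^K-2$ of the available frequencies. Their minimax risk stays bounded away from the Bayes risk for every distribution with a density, unless a constant rule is optimal. A distribution on three points disproves both conclusions of the consistency theorem cited above (Section 3).
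- For growing instance sets, we obtain the exact threshold for consistency. At the threshold, the largest asymptotic excess risk over distributions on a given compact set jumps from $0$ to $1-1/K$. For data in a cube of side $2r$, the critical number of frequencies is of order $r^d$ times the logarithm of the size of $\mathcal X$ (Section 4).
- Monomials of degree at most four in the random features give strong universal consistency for all characteristic kernels and all Borel instance sets. Four is the smallest degree with this property (Section 5).

The finite-sample performance bounds of Mazuelas et al. (2023) are not contradicted, and we use their duality results. Several other ideas in the proofs have precedents. The role of the Cramér transform in Section 4 follows the threshold of Dyer et al. (1992) for convex hulls of independent points, and the transition resembles that of Donoho and Tanner (2005) for randomly projected simplices. Here the exponentially many points are strongly dependent, because they are all functions of the same $D$ frequencies. We treat them by a smoothing step followed by a soft-covering argument in the style of Wyner (1975). Placing a common atom in several classes to raise the Bayes risk under moment constraints is an idea used by Frigyik and Gupta (2012).

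*Notation:* labels form the set $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. For a distribution $q$ on $\mathcal X\times\mathcal Y$, we write $q_y=q(\cdot\times\{y\})$ and $\bar q=\sum_yq_y$. The underlying distribution is $p$, its label probabilities are $\pi_y$, and its Bayes risk is $R_{\rm B}$. All measures are finite Borel measures. For a signed measure $\sigma=\sigma_+-\sigma_-$ on $\mathbb R^d$, we write $\hat\sigma(u)=\int e^{iu^\top x}d\sigma(x)$, so that $\hat\sigma(0)$ is its mass. Finally, $\omega(u)=\min\{1,\|u\|^2\}$, $\mathbf e_y$ is the $y$-th standard basis vector, and absolute values and inequalities of vectors are taken component-wise.

## 2 Minimax risk classifiers and instance sets

This section recalls the definition of MRCs, collects the facts about them that are used later, and specifies the Fourier features considered.

### 2.1 Problem formulation

Let $\mathcal X\subseteq\mathbb R^d$ be a Borel set. A rule $h$ assigns label $y$ to instance $x$ with probability $h(y|x)$. Its loss under $q$ is $\ell(h,q)=\mathbb E_q\{1-h(y|x)\}$, and its risk is $R(h)=\ell(h,p)$. We use feature mappings $\Phi(x,y)=\mathbf e_y\otimes\Psi(x)$, where $\Psi$ is bounded and has the constant $1$ among its components. The uncertainty set is

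$$\mathcal U=\{q\text{ on }\mathcal X\times\mathcal Y:\ |\mathbb E_q\Phi-\tau|\le\lambda\},\tag{1}$$

where $\tau$ is the average of $\Phi$ over $n$ independent samples from $p$ and $\lambda$ has positive components.

An MRC is any rule that minimizes $\sup_{q\in\mathcal U}\ell(h,q)$, and the minimum is the minimax risk $\overline R(\mathcal U)$. The minimax risk for exact expectations, that is, for $\tau=\mathbb E_p\Phi$ and $\lambda=0$, is denoted by $R_\Phi$.

We use two results of Mazuelas et al. (2023, Theorem 2 and Appendix A). The first is

$$\overline R(\mathcal U)=\min_\mu\ 1-\tau^\top\mu+\varphi(\mu)+\lambda^\top|\mu|,\qquad 
\varphi(\mu)=\sup_{x\in\mathcal X,\ \emptyset\ne C\subseteq\mathcal Y}\frac{\sum_{y\in C}\Phi(x,y)^\top\mu-1}{|C|},\tag{2}$$

and for a solution $\mu^*$, every rule with $h(y|x)\ge\Phi(x,y)^\top\mu^*-\varphi(\mu^*)$ is an MRC. The second is that, for every rule $h$,

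$$\sup_{q\in\mathcal U}\ell(h,q)=\min_\mu\ 1-\tau^\top\mu+\sup_{x,y}\{\Phi(x,y)^\top\mu-h(y|x)\}+\lambda^\top|\mu|.\tag{3}$$

At sample size $n$, the set $\mathcal U_n$ uses the first $D_n$ draws of a sequence of random features that is independent of the sample, together with a deterministic vector $\lambda_n$. We assume throughout that $D_n$ increases to infinity at most polynomially and that

$$\|\lambda_n\|_\infty\to0,\qquad \min_i\lambda_n^{(i)}\sqrt{n/\log n}\to\infty.$$

For example, one can take $D_n=n$ and all components of $\lambda_n$ equal to $n^{-1/4}$. This choice also satisfies conditions (3)–(6) in Theorem 8 of Mazuelas et al. (2023). We write $h_n$ for an arbitrary MRC for $\mathcal U_n$.

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $p\in\mathcal U_n$ for all large $n$. For such $n$,

$$R_{\rm B}\le R(h_n)\le\overline R(\mathcal U_n),\qquad \|\mathbb E_q\Phi-\mathbb E_p\Phi\|_\infty\le2\|\lambda_n\|_\infty\quad\text{for all }q\in\mathcal U_n.\tag{4}$$

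Comparison with the rule that always outputs label $1$ then gives

$$\mathbb E_q\Phi=\mathbb E_p\Phi\quad\Longrightarrow\quad\ell(h_n,q)\le\overline R(\mathcal U_n)\le1-\pi_1+2\|\lambda_n\|_\infty.\tag{5}$$

The deterministic version $h^{\rm d}$ of a rule outputs a label that maximizes $h(\cdot|x)$. It satisfies

$$h^{\rm d}(y|x)\le K\,h(y|x),\qquad 1-h^{\rm d}(y|x)\le2\,(1-h(y|x)).\tag{6}$$

By the first inequality, the excess risk of $h^{\rm d}$ is at most $K$ times that of $h$. Hence $\overline R(\mathcal U_n)\to R_{\rm B}$ implies consistency of both $h_n$ and $h_n^{\rm d}$.

### 2.2 Random Fourier features

Let $u_1,u_2,\dots$ be independent frequencies with a density $\kappa$ on $\mathbb R^d$. We assume that $\kappa$ is positive, bounded, and continuously differentiable with an integrable gradient. This covers the Gaussian, Laplacian, and Matérn kernels. In Sections 3 and 4, the mapping $\Phi_D$ is given by

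$$\Psi_D(x)=[1,\cos u_1^\top x,\sin u_1^\top x,\dots,\cos u_D^\top x,\sin u_D^\top x]^\top.$$

For a given $D$, we say that a signed measure $\sigma$ is *matched on* $\mathcal X$ if some nonnegative measure $\tilde\sigma$ on $\mathcal X$ has the same Fourier transform as $\sigma$ at $0,u_1,\dots,u_D$. The features cannot tell $\sigma$ from $\tilde\sigma$.

We also use the following elementary fact. If $a$ is a nonzero nonnegative measure with a density and compact support, then

$$\hat a(0)-|\hat a(u)|\ge b\,\omega(u)\quad\text{for some }b>0\text{ and all }u.\tag{7}$$

Near the origin, this holds because the covariance of $a$ is nonsingular. Elsewhere it follows from continuity, the strict inequality $|\hat a(u)|<\hat a(0)$, and the Riemann–Lebesgue lemma.

## 3 Unbounded instance sets

This section evaluates the learning problem on unbounded sets and then gives a small example on which every MRC is inconsistent. The starting point is a version of the metric equidistribution theorem of Weyl (1916).

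**Lemma 1.** *Let $\mathcal X$ be unbounded. Almost surely, for every $D$, the set $\{(e^{iu_j^\top x})_{j\le D}:x\in\mathcal X\}$ is dense in the torus $\mathbb T^D$. On this event, every signed measure $\sigma$ with $|\hat\sigma(u_j)|<\hat\sigma(0)$ for all $j\le D$ is matched on $\mathcal X$.*

**Proof.** See Appendix A. ∎

Write $\Phi_D(x,y)^\top\mu=\beta_y+\sum_j\operatorname{Re}(a_{yj}e^{iu_j^\top x})$ with real $\beta_y$ and complex $a_{yj}$. We say that $\mu$ uses frequency $j$ if $a_{yj}\neq0$ for some $y$.

**Theorem 2.** *Let $\mathcal X$ be unbounded. The following statements hold almost surely.*

*(a) For every $D$, every sample, and every positive $\lambda$, problem (2) has a solution that uses at most $2^K-2$ frequencies.*

*(b) If $\bar p$ has a density and no constant rule attains $R_{\rm B}$, there is a nonrandom $\varepsilon>0$ such that $R_{\Phi_D}\ge R_{\rm B}+\varepsilon$ for all $D$.*

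**Proof.** See Appendix B. ∎

With two labels, the minimax risk for $D$ frequencies is therefore the minimax risk for the best pair among them. This sparsity differs from that induced by the L1 penalty and exploited by Bondugula et al. (2023), since it persists however small $\lambda$ is.

Part (b) is not an instance of moment indeterminacy, in which different distributions share all their moments (see, e.g., Cristi et al., 2026). The frequencies are almost surely dense, so the infinite sequence of expectations determines $p$. Nevertheless, no finite part of that sequence brings the minimax risk within $\varepsilon$ of the Bayes risk.

The next result shows that the failure also affects the actual error probability.

**Proposition 3.** *Let $\mathcal X=\mathbb R$, $K=2$, $p_1=(7\delta_0+13\delta_1)/21$, and $p_2=\delta_2/21$, so that $R_{\rm B}=0$. Almost surely, $R_{\Phi_D}=1/21$ for all $D$, and every sequence of MRCs satisfies $R(h_n)\to1/21$ and $R(h_n^{\rm d})\to1/21$.*

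**Proof.** The signed measure $\sigma=3\delta_0+6\delta_1-\delta_2$ has mass $8$ and satisfies
$$|\hat\sigma(u)|^2=64-12(1-\cos u)^2.$$
By Lemma 1, it is almost surely matched by some $\tilde\sigma\ge0$. The distribution given by $q_1=(\delta_0+\delta_1+2\delta_2+2\tilde\sigma)/21$ and $q_2=p_2$ has the same feature expectations as $p$. Every rule satisfies
$$\ell(h,q)\ge\tfrac1{21}\big(1+h(2|0)+h(2|1)+h(2|2)\big).$$
Thus $R_{\Phi_D}\ge1/21$, and the constant rule attains this value. By (5), eventually $h_n(2|x)\le42\|\lambda_n\|_\infty$ at each of the three points, which gives both limits. ∎

The same $q$ works for the scalar features $\sqrt2\cos(u_j^\top x+\vartheta_j)$ with uniform phases $\vartheta_j$, since they are linear combinations of ours. For Gaussian $\kappa$, all hypotheses of Theorem 8 in Mazuelas et al. (2023) then hold and both of its conclusions fail. The proof of that theorem considers a decreasing sequence of uncertainty sets whose minimax risks stay bounded away from $R_{\rm B}$, and infers that their intersection contains a distribution other than $p$. This inference needs compactness, and here the mass of $\tilde\sigma$ can escape to infinity as $D$ grows.

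The experiments in that paper replace $\mathcal X$ by the training instances when evaluating $\varphi$, and our negative results do not apply to that procedure. They do show that the replacement has a statistical effect as well as a computational one. In the example above, the minimax risk tends to $1/21$ on $\mathbb R$, whereas on $\{0,1,2\}$ it tends to $0$ by Corollary 6 below.

## 4 The consistency threshold

This section locates the transition between bounded and unbounded instance sets. We first define the threshold and show that it is sharp, and then describe how it depends on the region occupied by the data.

### 4.1 A sharp transition

We measure the size of $\mathcal X$ by the number $N(\mathcal X)$ of cubes $z+[0,1)^d$, $z\in\mathbb Z^d$, that it meets. For $s,t\ge0$, let

$$\Lambda(s)=\log\frac1{2\pi}\int_{-\pi}^{\pi}e^{s\cos\theta}d\theta,\qquad\Lambda^*(t)=\sup_{s\ge0}\{st-\Lambda(s)\}.$$

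The function $\Lambda^*$ is convex and nondecreasing, and it is infinite for $t\ge1$. For $t<1$,

$$t^2\le\Lambda^*(t)\le-\log(1-t^2)\le-\log(1-t).\tag{8}$$

The lower bound follows from $\Lambda(s)\le s^2/4$. The upper bound is the Gibbs variational inequality for the Poisson density $(1-t^2)/|1-te^{i\theta}|^2$. Under that density $\cos\theta$ has mean $t$, and its relative entropy with respect to the uniform law is $-\log(1-t^2)$.

For a signed measure $\sigma$ and a compact set $S\subset\mathbb R^d$, define

$$I(\sigma)=\int\Lambda^*(|\hat\sigma(u)|)\,\kappa(u)\,du,\qquad
\alpha_c(S)=\inf\{I(\sigma):\ \hat\sigma(0)=1,\ \sigma\le0\text{ outside }S\}.\tag{9}$$

**Theorem 4.** *Let $S$ be compact with nonempty interior. Let $\mathcal X_D$ be Borel sets that contain $S$ for large $D$ and satisfy*
$$\frac{\log N(\mathcal X_D)}D\to\alpha\in[0,\infty].$$
*Let $\mathcal U_n$ be given by (1) with feature mapping $\Phi_{D_n}$ and instance set $\mathcal X_{D_n}$.*

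*(a) Suppose that $\alpha<\alpha_c(S)$. For every $p$ on $S\times\mathcal Y$, almost surely $\overline R(\mathcal U_n)$, $R(h_n)$, and $R(h_n^{\rm d})$ tend to $R_{\rm B}$.*

*(b) Suppose that $\alpha>\alpha_c(S)$, and that either $\alpha=\infty$ or each ball is contained in $\mathcal X_D$ for large $D$. For every $\varepsilon>0$ there is a distribution $p$ on $S\times\mathcal Y$ with $R_{\rm B}\le\varepsilon$ such that, almost surely, every sequence of MRCs satisfies*
$$\liminf_n\ \min\{R(h_n),R(h_n^{\rm d})\}\ge1-\frac1K-\varepsilon.$$

**Proof.** See Appendix C for (a), and Appendices D and E for (b). ∎

The failure in (b) is the largest possible for $h_n$. Uniform guessing gives $\overline R(\mathcal U_n)\le1-1/K$, so (4) gives $\limsup R(h_n)\le1-1/K$. The threshold does not depend on the number of labels, on the confidence vectors, or on how $D_n$ compares with $n$, within the conditions of Section 2.1.

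Formula (9) has a simple interpretation. Suppose that a distribution in the uncertainty set sends a fraction $e$ of its mass far away, and that the remaining mass has marginal $\bar q$. The distant part must then imitate the signed measure $\sigma=(\bar p-\bar q)/e$, which is nonpositive outside $S$. The phases of a distant instance are nearly uniform, and about $e^{DI(\sigma)}$ such instances are needed before a mixture of them can reproduce $\hat\sigma$ at all $D$ frequencies. Below the threshold no mass can escape. Above it, a small amount of escaping mass can hide the differences between the classes.

### 4.2 Dependence on the support of the data

**Proposition 5.** *For every compact $S$ with nonempty interior, $0<\alpha_c(S)<\infty$. Moreover, there are $c_1,c_2>0$, depending only on $d$ and $\kappa$, such that*
$$c_1r^{-d}\le\alpha_c([-r,r]^d)\le c_2r^{-d}\quad\text{for all }r\ge1.$$

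**Proof.** See Appendix F. ∎

The critical number of frequencies, $\log N(\mathcal X)/\alpha_c(S)$, is thus of order $r^d\log N(\mathcal X)$ for such cubes. Since $\alpha_c(S)>0$, consistency extends to exponential growth rates, at which uniform approximation of the kernel is no longer available.

**Corollary 6.** *(a) On a fixed bounded instance set, $\overline R(\mathcal U_n)\to R_{\rm B}$ almost surely for every $p$. On a fixed instance set with nonempty interior, MRCs with random Fourier features are strongly universally consistent if and only if the set is bounded.*

*(b) Suppose that each ball is contained in $\mathcal X_D$ for large $D$ and that $\log N(\mathcal X_D)/D\to\alpha$. Then MRCs are consistent for all compactly supported distributions if and only if $\alpha=0$.*

**Proof.** Enlarging a bounded $\mathcal X$ to a cube $S$ cannot decrease the minimax risk, and Theorem 4(a) applies with $\mathcal X_D=S$. If $\mathcal X$ is unbounded and contains a cube $S$, then Theorem 4(b) applies with $\alpha=\infty$. Part (b) follows from Theorem 4, because $\alpha_c([-r,r]^d)$ is positive and tends to $0$ as $r\to\infty$. ∎

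## 5 Universally consistent feature mappings

This section shows how to obtain universal consistency without restricting the instance set. For Fourier features it suffices to append the indicators of the balls of radii $1,\dots,D$. They force the sequences considered in Appendix C to be tight, and Step 3 of that proof then applies. That argument relies on the continuity of the features. The following result covers arbitrary measurable features.

Let $\psi_v(x)$ be jointly measurable and uniformly bounded, and let $v_1,v_2,\dots$ be independent copies of $v$. The kernel $k(x,x')=\mathbb E\{\psi_v(x)\psi_v(x')\}$ is *characteristic* if $\iint k\,d\nu\,d\nu>0$ for every nonzero signed measure $\nu$ on $\mathcal X$ of mass zero. The *mapping of degree $r$* takes as components of $\Psi$ all monomials of degree at most $r$ in $\psi_{v_1},\dots,\psi_{v_D}$. It has polynomially many components, so (4) and (5) still hold almost surely for large $n$.

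**Theorem 7.** *(a) For every Borel set $\mathcal X$, every characteristic kernel as above, and every $p$, the mapping of degree four gives $\overline R(\mathcal U_n)\to R_{\rm B}$ almost surely. In particular, $h_n$ and $h_n^{\rm d}$ are strongly universally consistent.*

*(b) There are continuous bounded random features of a characteristic kernel on $\mathbb R$, and a distribution $p$ with two labels, for which the following holds. With the mapping of any degree $r\le3$, almost surely every sequence of MRCs satisfies*
$$\liminf_n\ \min\{R(h_n),R(h_n^{\rm d})\}>R_{\rm B}.$$

**Proof.** See Appendix G. ∎

A characteristic kernel provides approximation in mean under the data distribution (Fukumizu et al., 2009), whereas (3) calls for functions that lie below a rule at every instance. Quartic polynomials convert the first kind of approximation into the second. For a cubic, the obstruction is that it cannot be nonnegative on an interval and vanish at two interior points unless it is zero.

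## 6 Conclusion

The instance set is part of the inductive bias of an MRC. With random Fourier features, consistency on a compact set $S$ is decided by comparing $\log N(\mathcal X)/D$ with the threshold (9). On unbounded sets, the method reduces to a number of frequencies that depends only on the number of labels. Products of four features remove these obstructions for every characteristic kernel. The behavior exactly at the threshold, and the width of the transition for finite $D$, are not determined here.

## Appendix A. Proof of Lemma 1

Choose $x_1,x_2,\ldots\in\mathcal X$ with $\|x_{l+1}\|\ge\|x_l\|+1$. Fix $D$. For $k\in\mathbb Z^D\setminus\{0\}$, let
$$S_L(k)=\frac1L\sum_{l\le L}\exp\Big(i\sum_jk_ju_j^\top x_l\Big).$$
Since $\|x_l-x_{l'}\|\ge|l-l'|$, the Riemann–Lebesgue lemma gives
$$\mathbb E|S_L(k)|^2=\frac1{L^2}\sum_{l,l'\le L}\prod_j\hat\kappa\big(k_j(x_l-x_{l'})\big)\le\frac1{L^2}\sum_{l,l'\le L}\ \sup_{\|x\|\ge|l-l'|}|\hat\kappa(x)|\to0.$$

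Along a diagonal subsequence, $S_L(k)\to0$ almost surely for all $k\neq0$. Along that subsequence, the empirical measures of the points $(e^{iu_j^\top x_l})_{j\le D}$ converge weakly to the uniform measure on $\mathbb T^D$. The points are therefore dense.

The closure of their convex hull is the closed unit polydisc. A convex set in finite dimension has the same interior as its closure, so the convex hull contains the open polydisc. In particular it contains $(\hat\sigma(u_j)/\hat\sigma(0))_{j\le D}$, which proves the second claim. ∎

## Appendix B. Proof of Theorem 2

*(a)* By Lemma 1, the phases can be maximized separately in (2). Hence
$$\varphi(\mu)=\max_{C\ne\emptyset}\frac1{|C|}\Big(\sum_{y\in C}\beta_y+\sum_j\Big|\sum_{y\in C}a_{yj}\Big|-1\Big).$$

Let $\mu^*=(\beta_y,a_{yj})$ solve (2). For $t\in[0,\infty)^D$, let $\mu(t)=(\beta_y,t_ja_{yj})$. Consider minimizing $1-\tau^\top\mu(t)+\nu+\lambda^\top|\mu(t)|$ over $t\ge0$ and $\nu\in\mathbb R$, subject to
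$$\sum_{y\in C}\beta_y+\sum_jt_j\Big|\sum_{y\in C}a_{yj}\Big|-1\le|C|\,\nu\quad\text{for all }C\neq\emptyset.$$

This is a linear program whose $2^K-1$ displayed constraints state that $\nu\ge\varphi(\mu(t))$. Its value is that of (2), and it is attained at $t=(1,\dots,1)$. The feasible set contains no line, so some vertex is optimal. At a vertex at least $D+1$ constraints are active, and hence at least $D+2-2^K$ of the $t_j$ vanish. The corresponding $\mu(t)$ is the required solution.

*(b)* Identify each $p_y$ with its density. For nonempty $C\subseteq\mathcal Y$, let $\nu_C$ be the measure whose density at $x$ is the length of the set of $t>0$ such that $\{y:p_y(x)>t\}=C$. Then
$$p_y=\sum_{C\ni y}\nu_C,\qquad\sum_C\hat\nu_C(0)=\int\max_yp_y(x)\,dx=1-R_{\rm B}.$$

From now on, consider only the sets $C$ with $\nu_C\ne0$. Let $J$ be their number and $J_y$ the number that contain $y$. If $J_y=J$, the constant rule $y$ attains $R_{\rm B}$. Therefore $J_y\le J-1$ for all $y$.

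Fix $x_0\in\mathcal X$, and let $a_C\neq0$ be the restriction of $\nu_C$ to a ball. Every function $g(x)=1-\cos(u^\top x-\phi)$ satisfies
$$g(x_0)\le2g(x)+2\big(1-\cos u^\top(x-x_0)\big).$$
Integrating against $a_C$ gives $\hat a_C(0)g(x_0)\le2\int g\,da_C+O(\omega(u))$. By (7), $\int g\,da_C\ge b\,\omega(u)$. Consequently, $g(x_0)\le M\int g\,da_C$ for a constant $M$ independent of $u$, $\phi$, and $C$.

Set $\varepsilon=1/(2M)$ and $\sigma_C=a_C-\varepsilon\delta_{x_0}$. Then $\int g\,d\sigma_C\ge b\,\omega(u)/2$. Minimizing over $\phi$ shows that $|\hat\sigma_C(u)|<\hat\sigma_C(0)$ for all $u\ne0$, so $\sigma_C$ is matched by Lemma 1.

Let $\nu_C'=\nu_C-a_C+\tilde\sigma_C$, which is nonnegative and has mass $\hat\nu_C(0)-\varepsilon$. Define
$$q_y=\sum_{C\ni y}\nu'_C+\varepsilon J_y\delta_{x_0}.$$
Then $\mathbb E_q\Phi_D=\mathbb E_p\Phi_D$, and every rule satisfies
$$1-\ell(h,q)\le\sum_C\big(\hat\nu_C(0)-\varepsilon\big)+\varepsilon(J-1)=1-R_{\rm B}-\varepsilon.\qquad∎$$

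## Appendix C. Proof of Theorem 4(a)

We first bound random trigonometric sums at distant instances. We then show that no mass escapes to infinity, and finally deduce the convergence of the minimax risk. Expectations over $u$ are taken with respect to $\kappa$.

*Step 1.* Let $w:\mathbb R^d\to\mathbb C$ be continuous with compact support, and define
$$F_D(x)=\frac1D\sum_{j\le D}\operatorname{Re}\big(w(u_j)e^{iu_j^\top x}\big),\qquad F(x)=\mathbb E\operatorname{Re}\big(w(u)e^{iu^\top x}\big).$$
The functions $F_D$ are uniformly bounded and have a common nonrandom Lipschitz constant. By the strong law of large numbers, almost surely $F_D\to F$ uniformly on compact sets.

We claim that for each $\varepsilon>0$ there is an $r$ such that, almost surely for large $D$,
$$F_D(x)\le\alpha+\mathbb E\Lambda(|w(u)|)+5\varepsilon\quad\text{for all }x\in\mathcal X_D\text{ with }\|x\|\ge r.\tag{10}$$

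Let $G(u,\theta)=\exp\{\operatorname{Re}(w(u)e^{i\theta})-\Lambda(|w(u)|)\}$. Its Fourier series in $\theta$ converges uniformly in $(u,\theta)$ and has constant term $1$. Applying the Riemann–Lebesgue lemma to the other terms gives $\mathbb E\,G(u,u^\top x)\to1$ as $\|x\|\to\infty$. Choose $r$ so that this expectation is at most $e^\varepsilon$ for $\|x\|\ge r$. For each such $x$, Markov's inequality gives
$$\mathbb P\Big\{F_D(x)-\frac1D\sum_{j\le D}\Lambda(|w(u_j)|)>\alpha+3\varepsilon\Big\}\le e^{-(\alpha+2\varepsilon)D}.$$

The set of $x$ in (10) contains a nonrandom net of $O(N(\mathcal X_D))=O(e^{(\alpha+\varepsilon)D})$ points that determines the supremum of $F_D$ to within $\varepsilon$. A union bound, the Borel–Cantelli lemma, and the strong law for $\Lambda(|w(u_j)|)$ prove (10).

*Step 2.* Fix a countable family of such functions $w$ that is dense in $L^1(\kappa)$. We work on the almost sure event on which Step 1 holds for this family and all rational $\varepsilon$, the frequencies are dense in $\mathbb R^d$, and $p\in\mathcal U_n$ for large $n$.

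Let $q^n\in\mathcal U_n$ be arbitrary. Consider any subsequence along which every $q^n_y$ converges vaguely to a measure $q_y$ on $\mathbb R^d$, and let $e=1-\bar q(\mathbb R^d)$. By (4),
$$\Big|\int F_{D_n}\,d\bar q^n-\int F_{D_n}\,d\bar p\Big|\le4K\|w\|_\infty\|\lambda_n\|_\infty\to0.$$

Let $\chi$ be continuous and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on the ball of radius $r$. Split $F_{D_n}=\chi F_{D_n}+(1-\chi)F_{D_n}$ and apply (10) to the second term. In the limit,
$$\int F\,d\bar p\le\int\chi F\,d\bar q+\Big(1-\int\chi\,d\bar q\Big)\big(\alpha+\mathbb E\Lambda(|w(u)|)+5\varepsilon\big).$$

Now let $\chi\uparrow1$ and then $\varepsilon\downarrow0$. Suppose that $e>0$. The signed measure $\sigma=(\bar p-\bar q)/e$ has mass $1$, is nonpositive outside $S$, and satisfies
$$\mathbb E\big\{\operatorname{Re}(w(u)\hat\sigma(u))-\Lambda(|w(u)|)\big\}\le\alpha.$$

Since $\hat\sigma$ is bounded and $\Lambda$ is Lipschitz, this inequality extends to all $w\in L^1(\kappa)$. Take $w(u)$ to be the pointwise maximizer of the integrand subject to $|w(u)|\le M$, and let $M\to\infty$. Monotone convergence gives $I(\sigma)\le\alpha<\alpha_c(S)$, which contradicts (9). Hence $e=0$.

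*Step 3.* Since no mass is lost, each $q_y^n$ converges weakly along the subsequence. By (4), $\hat q_y(u_j)=\hat p_y(u_j)$ for every $j$, and the density of the frequencies gives $q=p$. Thus every sequence $q^n\in\mathcal U_n$ converges weakly to $p$.

Given $\varepsilon>0$, there is a continuous rule $h$ with $R(h)\le R_{\rm B}+\varepsilon$. It is obtained by approximating a Bayes rule in $L^1(\bar p)$ by a continuous map and projecting onto the simplex. Choose $q^n\in\mathcal U_n$ whose loss is within $1/n$ of $\sup_{q\in\mathcal U_n}\ell(h,q)$. Then
$$\limsup_n\overline R(\mathcal U_n)\le\lim_n\ell(h,q^n)=R(h)\le R_{\rm B}+\varepsilon.$$
The result follows from (4) and (6). ∎

## Appendix D. Matching signed measures on large sets

**Lemma 8.** *Let $\sigma$ be a compactly supported signed measure of mass $1$. Suppose that $1-|\hat\sigma|\ge b\,\omega$ for some $b>0$ and that*
$$I(\sigma)<\liminf_D\frac{\log N(\mathcal X_D)}D.$$
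*Then, almost surely, $\sigma$ is matched on $\mathcal X_D$ for all large $D$.*

**Proof.** By the Borel–Cantelli lemma, it suffices to show that matching fails with probability $O(D^{-2})$. Write $I=I(\sigma)$, choose $\varepsilon>0$ so that $I+4\varepsilon$ is smaller than the limit inferior, and set $T=e^{\sqrt D}$. Throughout, $D$ is sufficiently large.

*Step 1: instances without small integer relations.* There is a finite set $A\subseteq\mathcal X_D$ with $|A|\ge e^{(I+4\varepsilon)D}$ such that
$$\|kx+k'x'\|\ge T\tag{11}$$
for all distinct $x,x'\in A$ and all integers $(k,k')\ne(0,0)$ with $|k|,|k'|\le T$.

To see this, take one point of $\mathcal X_D$ from each unit cube that it meets, and discard the $O(T^d)$ points of norm less than $T$. For a remaining point $x$, the remaining points $x'$ that violate (11) lie in $O(T^2)$ balls of radius at most $T$. There are $O(T^{d+2})=e^{o(D)}$ of them, so greedy selection yields $A$.

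*Step 2: exact pairwise independence.* Let $\xi$ be a random vector with $\mathbb E\|\xi\|<\infty$ whose characteristic function vanishes outside the open unit ball. For instance, take a density proportional to $|\hat\chi|^2$, where $\chi\neq0$ is smooth and supported in the ball of radius $1/2$.

Let $v_j\sim\kappa$ and let $\xi_j$ be copies of $\xi$, all independent. Since $\nabla\kappa$ is integrable, the law of $(v_j+\xi_j/T)_{j\le D}$ is within $O(D/T)$ of $\kappa^{\otimes D}$ in total variation. We may therefore assume that $u_j=v_j+\xi_j/T$.

For $x\in A$ and $j\le D$, let $\zeta_{x,j}$ be further independent copies of the first coordinate of $\xi$, and define
$$z_{x,j}=\exp\big(i\,u_j^\top x+i\,\zeta_{x,j}/T\big).$$
Condition on $v=(v_j)_{j\le D}$. For distinct $x,x'$ and integers $(k,k')\neq(0,0)$, the expectation of $z_{x,j}^kz_{x',j}^{k'}$ is zero. Indeed, if $|k|>T$ or $|k'|>T$, the factor contributed by $\zeta_{x,j}$ or $\zeta_{x',j}$ vanishes. Otherwise, the factor contributed by $\xi_j$ vanishes by (11).

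Different indices $j$ are independent. Thus, given $v$, the vectors $z_x=(z_{x,j})_{j\le D}$ are uniform on $\mathbb T^D$ and pairwise independent. Since $\|x\|\ge T$, the vector $(e^{iu_j^\top x})_{j\le D}$ is also uniform given $v$. It follows that $z_x$ is conditionally independent of $(\zeta_{x,j})_{j\le D}$.

*Step 3: the targets.* With probability $1-O(D^{-2})$,
$$\min_j\|v_j\|\ge D^{-3},\qquad\sum_j\Lambda^*(|\hat\sigma(v_j)|)\le(I+\varepsilon)D.$$
The first bound uses the boundedness of $\kappa$. The second follows from Markov's inequality for the fourth moment of the centered sum, because $\Lambda^*(|\hat\sigma|)\le-\log(b\,\omega)$ by (8).

Fix such a $v$, and let $m^0=(\hat\sigma(v_j))_{j\le D}$ and $\eta=bD^{-6}/2$. A *target* is one of the $4D$ vectors obtained by adding $\pm\eta$ or $\pm i\eta$ to a single coordinate of $m^0$. Every target $m$ satisfies
$$\max_j|m_j|\le1-\eta,\qquad\sum_j\Lambda^*(|m_j|)\le(I+2\varepsilon)D,$$
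since the modified coordinate contributes $O(\log D)$ by (8).

*Step 4: approximating each target.* Fix a target $m$. Let $\phi_j$ be an argument of $m_j$, and let $s_j\ge0$ solve $\Lambda'(s_j)=|m_j|$. For $z=(e^{i\theta_j})_{j\le D}$, define
$$W(z)=\prod_j\exp\{s_j\cos(\theta_j-\phi_j)-\Lambda(s_j)\}.$$
This is the density, with respect to the uniform measure, of a product distribution $Q$ with mean $m$. Setting $Y_j=s_j(1-\cos(\theta_j-\phi_j))\ge0$, we have
$$\log W=\sum_j\Lambda^*(|m_j|)+\sum_j(\mathbb E_QY_j-Y_j).$$

There is an absolute constant $B$ with $\mathbb E_QY_j^2\le B$. This is clear for $s_j\le1$. For $s_j>1$, use $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$ on $[-\pi,\pi]$. These bounds show that $\int Y_j^2e^{-Y_j}d\theta_j=O(s_j^{-1/2})$ and that $\int e^{-Y_j}d\theta_j$ is at least a constant times $s_j^{-1/2}$.

The inequality $e^{-t}\le1-t+t^2/2$ for $t\geq0$ and the Chernoff bound now give
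$$Q\{W>e^{(I+3\varepsilon)D}\}\le e^{-\varepsilon^2D/(2B)}.$$

Define the nonnegative weights
$$c_x=|A|^{-1}\,W(z_x)\,\mathbb I\{W(z_x)\le e^{(I+3\varepsilon)D}\}.$$
Let $g$ be either the constant $1$ or a coordinate function on $\mathbb T^D$. The mean of $\sum_xc_xg(z_x)$ is within $e^{-\varepsilon^2D/(2B)}$ of $\mathbb E_Qg$. By pairwise independence, its variance is at most $e^{(I+3\varepsilon)D}/|A|\le e^{-\varepsilon D}$. The last claim of Step 2 also gives
$$\mathbb E\sum_xc_x\,|z_{x,j}-e^{iu_j^\top x}|=O(1/T).$$

Consequently, each of the quantities
$$\Big|\sum_xc_x-1\Big|,\qquad\Big|\sum_xc_xe^{iu_j^\top x}-m_j\Big|,\qquad|\hat\sigma(u_j)-m_j^0|$$
has conditional expectation $O(1/T)$. For the third one, this holds because $\hat\sigma$ is Lipschitz. There are $O(D^2)$ such quantities over all targets and coordinates. With conditional probability $1-O(D^2T^{-1/2})$, all of them are at most $T^{-1/2}$.

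*Step 5: exact matching.* Let $\mathcal H$ be the convex hull of $\{(e^{iu_j^\top x})_{j\le D}:x\in A\}$, and let $m^*=(\hat\sigma(u_j))_{j\le D}$. On the event of Step 4, normalize the weights. This shows that $\mathcal H-m^*\subset\mathbb R^{2D}$ contains a point within sup-distance $O(T^{-1/2})$ of each of the vectors $\pm\eta\,\mathbf e_l$, $l\le2D$.

Suppose that $m^*\notin\mathcal H$. Then some linear functional, whose coefficients have maximum absolute value $1$, is nonpositive on $\mathcal H-m^*$. At the point corresponding to its largest coefficient and the matching sign, its value is at least $\eta-O(DT^{-1/2})>0$. This contradiction shows that $m^*\in\mathcal H$, so $\sigma$ is matched on $A$. The total failure probability is $O(D^{-2})$. ∎

## Appendix E. Proof of Theorem 4(b)

We first find a signed measure whose small perturbations can all be matched. We then construct disjoint classes whose differences are such perturbations. Let $P$ be the uniform distribution on a cube contained in $S$. By (7), $1-|\hat P|\ge b\,\omega$ for some $b>0$, and by (8), $I(P)<\infty$.

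*Step 1.* Choose $\sigma^0$ feasible in (9) with $I(\sigma^0)<\alpha$. If $\alpha=\infty$, take $\sigma^0=P$. Since $\kappa>0$ and $I(\sigma^0)<\infty$, we have $|\hat\sigma^0|\le1$ everywhere.

For $t\in(0,1)$ and a signed measure $\Delta$ with $|\hat\Delta|\le b\,\omega/2$, consider $\sigma=(1-t)\sigma^0+t(P+\Delta)$. This measure has mass $1$. By convexity and (8),
$$1-|\hat\sigma|\ge tb\,\omega/2,\qquad I(\sigma)\le(1-t)I(\sigma^0)+t\,\mathbb E\{-\log(b\,\omega(u)/2)\}.\tag{12}$$
Fix $t$ small enough that the last expression is less than $\alpha$.

We next make the support compact. The measure $\sigma^0_+$ is carried by $S$, and $\operatorname{Re}\hat\sigma^0\le1$ implies
$$\int(1-\cos u^\top x)\,d\sigma_-^0\le\int(1-\cos u^\top x)\,d\sigma^0_+=O(\|u\|^2).$$
Letting $u\to0$ along each axis and using Fatou's lemma shows that $\sigma^0_-$ has a finite second moment.

Let $\rho_R$ be the restriction of $\sigma_-^0$ to $\{\|x\|>R\}$. Fix $d+1$ affinely independent points of $S$, and let $\rho_R'$ be the signed measure on them with the same mass and first moments as $\rho_R$. Then
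$$|\hat\rho_R(u)-\hat\rho'_R(u)|\le\omega(u)\int(1+\|x\|^2)\,d|\rho_R-\rho'_R|,$$
and the integral tends to $0$ as $R\to\infty$. Fix $R$ such that $\Delta_0=\frac{1-t}t(\rho_R-\rho_R')$ satisfies $|\hat\Delta_0|\le b\,\omega/4$, and set
$$\sigma^1=(1-t)\sigma^0+t(P+\Delta_0).$$

The measure $\sigma^1$ has mass $1$, has compact support, and is nonpositive outside $S$. It equals $P$ when $\alpha=\infty$. Under either hypothesis of the theorem, its support lies in $\mathcal X_D$ for large $D$. By (12), Lemma 8 applies to $\sigma^1+\Delta'$ whenever $\Delta'$ is compactly supported and $|\hat\Delta'|\le tb\,\omega/4$.

*Step 2.* For every $\delta>0$, there are mutually singular probability measures $P_1,\dots,P_K$ such that
$$P_y\le2KP,\qquad|\hat P_y-\hat P|\le\delta\,\omega.\tag{13}$$

This claim is invariant under translation, so assume that the cube is centered at the origin. Let $x_1$ denote the first coordinate of $x$. For large $M$, let $A_y$ be the set where the fractional part of $Mx_1^2$ lies in $[(y-1)/K,y/K)$, and let $P_y=P(\cdot\mid A_y)$.

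Completing the square and using the boundedness of the Fresnel integrals gives, for each integer $k\ne0$,
$$\sup_u\Big|\int e^{2\pi ikMx_1^2}e^{iu^\top x}\,dP\Big|=O(M^{-1/2}).$$
The periodic indicator of an interval lies between two trigonometric polynomials whose means are arbitrarily close. Therefore
$$\sup_u\Big|\int_{A_y}e^{iu^\top x}\,dP-\frac{\hat P(u)}K\Big|\to0\quad\text{as }M\to\infty.$$

It follows that $P(A_y)\to1/K$, that $\hat P_y\to\hat P$ uniformly, and that $P_y\to P$ weakly. This gives the first bound in (13), and the second for $\|u\|\ge1$. For $0<\|u\|\le1$, symmetry gives
$$\frac{\hat P(u)-\hat P_y(u)}{\|u\|^2}=\int\frac{1-\cos u^\top x}{\|u\|^2}\,d(P_y-P).$$
The integrands are uniformly bounded and uniformly Lipschitz on the cube, so the right side tends to $0$ uniformly in $u$. This proves (13).

*Step 3.* We may assume that $\varepsilon<1$. Let $Z$ be the mass of $\sigma_+^1$ and let $\gamma=\varepsilon/2$. Choose $\eta>0$ with $2Z\eta\le\varepsilon$ and $4K\eta/\gamma\le\varepsilon/2$. Take the measures $P_y$ of (13) with $\delta=\eta tb/4$, and define
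$$\pi_y=\frac{1-\gamma}K+\gamma\,\mathbb I\{y=1\},\qquad p_y=\pi_y\big((1-2Z\eta)P_y+2\eta\,\sigma^1_+\big).$$
This is a distribution on $S\times\mathcal Y$. Since the $P_y$ are mutually singular, $R_{\rm B}\le2Z\eta\le\varepsilon$.

We can write $p_y=\pi_y(H+\eta\sigma_y)$, where
$$H=(1-2Z\eta)P+\eta\,(\sigma^1_++\sigma^1_-),\qquad\sigma_y=\sigma^1+\frac{1-2Z\eta}{\eta}(P_y-P).$$
The measure $H$ is nonnegative, has mass $1-\eta$, and satisfies $\bar p\le2KH$.

By Step 1 and Lemma 8, almost surely all the $\sigma_y$ are matched on $\mathcal X_D$ for large $D$. Then $q_y=\pi_y(H+\eta\tilde\sigma_y)$ defines a distribution on $\mathcal X_D\times\mathcal Y$ with $\mathbb E_q\Phi_D=\mathbb E_p\Phi_D$. Every rule satisfies
$$1-\ell(h,q)\le\eta+\sum_y\pi_y\int h(y|x)\,dH\le\eta+\pi_1-\gamma\int(1-h(1|x))\,dH.$$

Together with (5), this gives
$$\limsup_n\int(1-h_n(1|x))\,d\bar p\le2K\eta/\gamma.$$
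By (6), the same holds for $h_n^{\rm d}$ with twice the bound. Finally, every rule satisfies $R(h)\ge1-\pi_1-\int(1-h(1|x))\,d\bar p$, and $\pi_1\le1/K+\gamma$. The result follows. ∎

## Appendix F. Proof of Proposition 5

Let $P^{(r)}$ be the uniform distribution on $[-r,r]^d$. For every $r>0$, inequality (8) and a change of variables give
$$\alpha_c([-r,r]^d)\le I(P^{(r)})\le\|\kappa\|_\infty\,r^{-d}\int-\log\big(1-|\hat P^{(1)}(u)|^2\big)\,du.$$
The integral is finite, by (7) near the origin and by Plancherel's theorem away from it.

For the lower bound, let $F$ be smooth and compactly supported, with $0\le F\le1$ and $F=1$ on $[-1,1]^d$. Write $F(x)=\int f(u)e^{iu^\top x}du$ for a Schwartz function $f$, and choose $M$ such that $\int_{\|u\|>M}|f|\le1/2$.

Let $r\ge1$, and let $\sigma$ be feasible in (9) for $[-r,r]^d$ with $I(\sigma)<\infty$. Then $|\hat\sigma|\le1$. Since $\sigma\le0$ wherever $F(x/r)<1$,
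$$1\le\int F(x/r)\,d\sigma\le\int|f(u)|\,|\hat\sigma(u/r)|\,du\le\frac12+\|f\|_2\Big(r^d\int_{\|u\|\le M/r}|\hat\sigma(u)|^2du\Big)^{1/2}.$$
By (8), the last integral is at most $I(\sigma)/\min_{\|u\|\le M}\kappa(u)$. Hence $I(\sigma)\ge c_1r^{-d}$.

The threshold is invariant under translations and does not increase when the set is enlarged. A compact set with nonempty interior lies between two cubes, so its threshold is positive and finite. ∎

## Appendix G. Proof of Theorem 7

*(a)* We first show that the span of $1,\psi_{v_1},\psi_{v_2},\dots$ is almost surely dense in $L^4(\bar p)$. The $\psi_{v_j}$ are independent and identically distributed elements of this separable space, so almost surely they are dense in the support of their law.

On that event, suppose that $g\in L^{4/3}(\bar p)$ annihilates the span. Then it annihilates $\psi_v$ for almost every $v$. The signed measure $d\nu=g\,d\bar p$ has mass zero, and
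$$\iint k\,d\nu\,d\nu=\mathbb E\Big(\int\psi_v\,d\nu\Big)^2=0.$$
Since $k$ is characteristic, $g=0$. Density follows from the Hahn–Banach theorem.

For $z\in\mathbb R^K$, let $y(z)$ be the first index at which $z$ is maximal, and define
$$G(z)=\sum_lz_l^2(1-z_l)^2+\Big(1-\sum_lz_l\Big)^2.$$
The zeros of $G$ are exactly $\mathbf e_1,\dots,\mathbf e_K$. Near each of them, $G$ is at least a constant times the squared distance to that point. For large $\|z\|$, it is at least a constant times $\|z\|^4$.

The function $3z_y^2-2z_y^3-\mathbb I\{y(z)=y\}$ is locally bounded, is $O(\|z-\mathbf e_l\|^2)$ near each $\mathbf e_l$, and is $O(\|z\|^3)$ at infinity. Hence there is a constant $M$ such that
$$f_y(z):=3z_y^2-2z_y^3-M\,G(z)\le\mathbb I\{y(z)=y\}\quad\text{for all }z\in\mathbb R^K,\ y\in\mathcal Y.$$
Each $f_y$ is a quartic polynomial with $f_y(\mathbf e_l)=\mathbb I\{l=y\}$.

Let $y^*$ be a Bayes classifier and let $\varepsilon>0$. By Hölder's inequality, the map $F\mapsto\mathbb E_p\{f_y(F(x))\}$ is continuous on $L^4(\bar p;\mathbb R^K)$. Its value at $F=\mathbf e_{y^*(\cdot)}$ is $1-R_{\rm B}$. By density, there is an $F$ whose components are affine combinations of finitely many $\psi_{v_j}$ and for which
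$$\mathbb E_p\{f_y(F(x))\}\ge1-R_{\rm B}-\varepsilon.$$

For large $n$, we have $f_y(F(x))=\Phi(x,y)^\top\mu$ for the mapping of degree four, with $\|\mu\|_1$ independent of $n$. Let $h$ be the rule that outputs $y(F(x))$. By (4), every $q\in\mathcal U_n$ satisfies
$$\ell(h,q)\le1-\mathbb E_q\{f_y(F(x))\}\le R_{\rm B}+\varepsilon+2\|\mu\|_1\|\lambda_n\|_\infty.$$
This proves (a).

*(b)* Let $a:\mathbb R\to[1/37,1]$ be continuous, with $a=1/37$ on $[0,1]$ and $a=1$ on $[2,\infty)$. Take $\psi_v(x)=a(x)\cos(ux+\vartheta)$, where $v=(u,\vartheta)$ consists of a standard normal frequency and an independent uniform phase. The kernel is characteristic, because
$$\iint k\,d\nu\,d\nu=\tfrac12\,\mathbb E\,|\widehat{a\nu}(u)|^2>0\quad\text{for }\nu\ne0.$$

Write $\psi(x)=(\psi_{v_j}(x))_{j\le D}$. By Lemma 1 applied to $[2,\infty)$, the range of $\psi$ is almost surely dense in $[-1,1]^D$. That cube contains the points $z(t)=(1-t)\psi(0)+t\psi(1)$ for $|t|\le18$.

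For a small $\delta\in(0,1/10)$ chosen below, let
$$p_1=\Big(\frac25-\delta\Big)\delta_0+\frac15\,\delta_1,\qquad p_2=\frac15\,\delta_0+\Big(\frac15+\delta\Big)\delta_1.$$
The Bayes label at $x=1$ is $2$.

Suppose that $p\in\mathcal U_n$, and let $\mu$ attain the minimum in (3) for $h_n$. Subtracting the supremum in (3) from $\Phi(x,y)^\top\mu$ gives polynomials $f_1,f_2$ of degree at most three such that $f_y(\psi(x))\le h_n(y|x)$. By (3), the inclusion $p\in\mathcal U_n$, and (5),
$$\mathbb E_p\{f_y(\psi(x))\}\ge1-\overline R(\mathcal U_n)\ge\pi_1-2\|\lambda_n\|_\infty.\tag{14}$$

The inequalities $f_1\le1$, $f_2\le1$, and $f_1+f_2\le1$ extend by continuity to the whole cube. Define
$$g(t)=1-f_1(z(t)),\qquad s(t)=1-f_1(z(t))-f_2(z(t)).$$
These polynomials have degree at most three and satisfy $s\ge0$ and $0\le g\le1+s$ on $[-18,18]$. Direct calculation gives
$$\mathbb E_p\{f_y(\psi(x))\}=\pi_1-\Big(\frac15-\delta\Big)g(0)-\frac{s(0)+s(1)}5+\delta\,\big(g(1)-s(1)\big).$$
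Together with (14), this yields
$$g(0)+s(0)+s(1)\le10\,(\delta+2\|\lambda_n\|_\infty).$$

A polynomial of degree at most three that is nonnegative on $[-18,18]$ and vanishes at $0$ and $1$ has two double roots, so it is zero. By compactness, there is an absolute constant $B$ such that $\max_{[-18,18]}s\le B\,(s(0)+s(1))$.

The Markov brothers' inequality, applied to the cubic $g$, gives $|g'|\le\frac9{18}\cdot\frac12(1+\max s)$ on $[-18,18]$. Therefore
$$g(1)\le g(0)+\frac{1+\max s}4\le\frac14+10\Big(1+\frac B4\Big)(\delta+2\|\lambda_n\|_\infty).$$

For a sufficiently small absolute constant $\delta$ and all large $n$, the right side is at most $1/3$. Then $h_n(1|1)\ge1-g(1)\ge2/3$ and $h_n^{\rm d}(1|1)=1$. Both rules have excess risk at least $2\delta/3$. ∎
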